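# Saturated actors for plants with three or more distinct real unstable poles: a fixed analytic basis suffices exactly when the poles are commensurable

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) methods for constrained optimal control often use an actor that saturates a linear combination of basis functions. They must start from a policy that is admissible on a prescribed compact set. This paper asks whether the basis can be chosen once for the plant, so that only the weights depend on that set. The question is answered for controllable single-input linear plants with $n\ge3$ poles, all distinct, real and unstable. If the poles are commensurable, polynomials of one fixed degree give an admissible policy on every compact subset of the null controllable region. Otherwise, no finite basis that is analytic near the closure of this region does so, even one designed for the plant. Moreover, for fixed $n$, each degree serves only finitely many pole configurations, up to time scaling.

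*Keywords:* Constrained optimal control; Admissible policy; Actor network; Null controllable region; Semialgebraic set

## 1. Introduction

Policy iteration is a standard way to solve the Hamilton–Jacobi–Bellman equation under input constraints. Abu-Khalaf and Lewis (2005) developed a model-based version, whose policy is computed from the critic. Luo, Wu, Huang, and Liu (2015) removed the model by off-policy learning. Their actor has its own basis $\Phi$ and approximates the signal *before* saturation, so that every policy has the form $u=\varphi(\Phi(x)^{\mathrm T}\theta)$. Step 2 of their algorithm requires weights that make this policy admissible on a compact set $\mathcal X$. Their convergence analysis fixes $\mathcal X$ and lets the basis grow. In applications the basis is usually fixed first, and one would like $\mathcal X$ to be as large as the actuator permits.

For linear plants, the linear basis is well understood. Lin and Saberi (1993) showed that it handles every compact set when a stabilizable plant has no pole in the open right half-plane. Hu, Lin, and Qiu (2001) proved that, for a planar antistable plant, it handles every compact subset of the null controllable region. Hu and Lin (2002) showed that this fails for three real unstable poles. More general feedback laws recover all compact subsets (Hu, Lin, & Shamash, 2001), but they are not drawn from a fixed finite basis. Separately, Patil and Chakraborty (2014) used rational eigenvalues to describe time-optimal switching surfaces by polynomial equations and inequalities. Such a description does not give an actor of the above form, because the sign of one polynomial must then govern the whole region. To the best of our knowledge, it has not been determined whether any larger fixed basis overcomes the obstruction of Hu and Lin.

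This paper gives the answer for single-input plants with $n\ge3$ distinct real unstable poles: a suitable finite analytic basis exists exactly when all ratios of poles are rational. Thus the obstruction extends from linear functions to all finite analytic bases for almost every such plant, and disappears for a dense set of plants. Section 2 formulates the problem and the theorem. Section 3 recalls the geometry of bang-bang controls, and Section 4 contains the proof. Consequences and examples appear in Section 5, and Section 6 concludes.

*Notation:* $\mathbf 1$ is the vector of ones and $|\cdot|$ is the Euclidean norm. For $\lambda\in\mathbb R^n$ and $s>0$, put $\Lambda=\operatorname{diag}(\lambda)$, $s^\lambda=(s^{\lambda_1},\dots,s^{\lambda_n})^{\mathrm T}$ and $s^\Lambda=\operatorname{diag}(s^\lambda)$. The *weight* of a monomial $y^\alpha$ is $\alpha^{\mathrm T}\lambda$. A semialgebraic set has *complexity* at most $D$ if it is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$, with arbitrary real coefficients.

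## 2. Problem description

Consider a controllable single-input linear plant with poles $0<\lambda_1<\dots<\lambda_n$ and a symmetric input bound. A linear change of coordinates and a scaling of the input give

$$\dot x=\Lambda x-\lambda u,\qquad |u|\le1. \tag{1}$$

The saturation $\varphi$ is $C^1$, odd and strictly increasing, with $\varphi'(0)>0$ and $\sup\varphi=1$. An example is $\tanh$. The cost is

$$\int_0^\infty\big(Q(x)+W(u)\big)\,dt,\qquad W(u)=2R\int_0^u\varphi^{-1}(\mu)\,d\mu, \tag{2}$$

where $R>0$ and $Q$ is positive definite and locally Lipschitz.

**Definition 1** (*Admissible policy*). A continuous policy with $u(0)=0$ is admissible on $\mathcal X$ if the origin is asymptotically stable and every closed-loop solution starting in $\mathcal X$ converges to it with finite cost. □

For $0<t\le\infty$, let

$$K(t)=\Big\{\int_0^te^{-\Lambda\tau}\lambda u(\tau)\,d\tau:\ |u|\le1\Big\},\qquad K=K(\infty).$$

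The null controllable region is $\mathcal C=\bigcup_{t<\infty}K(t)=\operatorname{int}K\subset(-1,1)^n$. No policy is admissible on a set that is not contained in $\mathcal C$.

**Definition 2** (*Exhaustive basis*). A finite vector $\Phi$ of linearly independent functions vanishing at the origin is exhaustive if, for every compact $\mathcal X\subset\mathcal C$, some policy $\varphi(\Phi(x)^{\mathrm T}\theta)$ is admissible on $\mathcal X$. □

The poles are called *commensurable* if all ratios $\lambda_i/\lambda_j$ are rational.

**Theorem 1.** *For the plant (1) with $n\ge3$, the following are equivalent.*

1. *There is an exhaustive basis that is real analytic on a connected neighborhood of $K$.*
2. *For some $d$, the monomials of degrees $1,\dots,d$ form an exhaustive basis.*
3. *The poles are commensurable.*

Clearly statement 2 implies statement 1. Sections 4.1 and 4.2 show that 1 implies 3, and Sections 4.3–4.5 show that 3 implies 2.

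## 3. Bang-bang description of the null controllable region

Put $q_c(t)=c^{\mathrm T}e^{-\Lambda t}\lambda$. The following facts are classical (Hu, Lin, & Qiu, 2002; Lee & Markus, 1967).

- **(F1)** A nonzero combination of $k$ of the functions $e^{-\lambda_it}$ has at most $k-1$ real zeros, counted with multiplicity. Any $k-1$ distinct zeros can be prescribed.
- **(F2)** The sets $K(t)$ are compact, convex and symmetric. They vary continuously, and $K(t)\subset\operatorname{int}K(t')$ for $t<t'$. The minimum time $T(x)$ to reach the origin is continuous on $\mathcal C$. Solutions starting outside $K$ are unbounded.
- **(F3)** Each $x\in\mathcal C\setminus\{0\}$ has a unique time-optimal control. It takes the values $\pm1$ and switches at most $n-1$ times. Conversely, every such control that steers $x$ to the origin is optimal.

The unique maximizer of $c^{\mathrm T}x$ on $K(t)$, for $c\ne0$, is generated by $u=\operatorname{sgn}q_c$. At this point $c^{\mathrm T}\Lambda x=-\int_0^t\dot q_c\operatorname{sgn}q_c\,d\tau$. Hence, with $q_c(\infty)=0$,

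$$c^{\mathrm T}(\Lambda x-\lambda u)=|q_c(0)|-q_c(0)u-|q_c(t)|. \tag{3}$$

Let $\Gamma^\pm$ consist of the states whose optimal control starts with $\pm1$ and switches exactly $n-1$ times. The points of $\Gamma^+=-\Gamma^-$ are

$$x=\mathbf 1+2\sum_{j=1}^{n-1}(-1)^js_j^\lambda+(-1)^ns_n^\lambda,\qquad 1=s_0>s_1>\dots>s_n>0, \tag{4}$$

where $T(x)=-\ln s_n$. On $\Gamma^\pm$, let $\psi(x)$ be the duration of the shortest of the $n$ arcs of the optimal control, so that $e^{-\psi}=\max_j s_j/s_{j-1}$. Put $\psi=0$ elsewhere.

The function $\psi$ is continuous on $\mathcal C$. Indeed, for finite $t$, $K(t)$ is a continuous image of the compact set of initial signs and $n$ nonnegative durations with sum at most $t$. By (F3), $\psi$ equals the least duration at every preimage.

A *trajectory* is a solution of (1) with any measurable $|u|\le1$. Every sequence of trajectories with bounded initial states has a subsequence converging locally uniformly to a trajectory, with weak-* convergence of the controls. A condition of the form "$u=1$ almost everywhere while $x$ lies in a given open set" passes to this limit.

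## 4. Choice of the actor basis

### 4.1. A sign condition on the boundary

In Sections 4.1 and 4.2, sets and functions are written in the coordinates $y=(\mathbf 1+x)/2$. Define

$$M_k=\Big\{\sum_{j=1}^k(-1)^{j-1}s_j^\lambda:\ 1>s_1>\dots>s_k>0\Big\},$$

$$\mathcal F_-=M_{n-1},\qquad \mathcal F_+=\mathbf 1-M_{n-1},\qquad \Sigma=M_{n-2}.$$

The *face* $\mathcal F_\pm$ is generated by the controls on $[0,\infty)$ that start with $\pm1$ and switch $n-1$ times. By (F1), it is an immersed hypersurface in $\partial K$. The *edge* $\Sigma$ lies in the closure of both faces. Open subsets of these sets are understood in the parameters $s_j$.

**Lemma 1.** *Let $\nu_k$ be locally Lipschitz, with $\varphi(\nu_k)$ admissible on $K(k)$ for $k=1,2,\dots$. Then every neighborhood of a point of $\mathcal F_\pm$ contains, for all large $k$, a point where $\pm\nu_k>0$. Consequently, the span of an exhaustive analytic basis contains a function $p\not\equiv0$ with*

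$$p\le0\ \text{ on }\mathcal F_-,\qquad p\ge0\ \text{ on }\mathcal F_+. \tag{5}$$

**Proof.** By symmetry, consider a state $\bar x$ on $\mathcal F_-$. Choose $c$ so that $q_c$ vanishes at its switching times and $q_c(0)=-1$. Then $\bar x$ maximizes $c^{\mathrm T}x$ on $K$, and (3) gives $c^{\mathrm T}(\Lambda\bar x-\lambda u)=1+u$.

Suppose that $\nu_k\ge0$ on a fixed ball about $\bar x$ for infinitely many $k$. After shrinking the ball, $c^{\mathrm T}\dot x\ge1/2$ there for these policies. Trajectories starting in the ball of half the radius remain in the full ball for a time $\tau>0$ independent of $k$. Choose such an initial state in $\mathcal C$ with $c^{\mathrm T}x_0>c^{\mathrm T}\bar x-\tau/2$. It belongs to $K(k)$ for large $k$, but its trajectory leaves $K$. This contradicts admissibility.

For the last assertion, write $\nu_k=\Phi^{\mathrm T}\theta_k$ and let $\theta$ be a limit point of $\theta_k/|\theta_k|$. Then $p=\Phi^{\mathrm T}\theta$ satisfies (5). □

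### 4.2. Necessity of commensurability

Let $I_k$ be the ideal of real polynomials vanishing on $M_k$. It is prime, since $M_k$ is an analytic image of a connected open set. The next proof is a dimension count of the kind used for secant varieties by Terracini and Palatini.

**Lemma 2.** *Suppose that $n\ge3$ and the poles are not commensurable. Then $I_{n-1}=0$, and $I_{n-2}$ is zero or principal. If $I_{n-2}\ne0$, then either $n=3$ or some $n-1$ of the poles are commensurable.*

**Proof.** Let $\mathfrak t$ be the space of real vectors satisfying every integer linear relation satisfied by $\lambda$. It has a rational basis. If $\lambda_i/\lambda_j$ is irrational, a rational $\mu\in\mathfrak t$ with $\mu_j\ne0$ has $\mu_i/\lambda_i\ne\mu_j/\lambda_j$. Thus, for generic $\mu\in\mathfrak t$, the numbers $m_i=\mu_i/\lambda_i$ satisfy $m_i=m_j$ exactly when $\lambda_i/\lambda_j\in\mathbb Q$.

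Monomials of equal weight agree at every point $s^\Lambda r^\mu$, and distinct real powers are linearly independent. Hence each member of $I_k$ vanishes on

$$\Big\{\sum_{j=1}^k(-1)^{j-1}s_j^\Lambda r_j^\mu:\ s_j,r_j>0\Big\}.$$

At $r_1=\dots=r_k=1$, the differential of this parametrization has image $\sum_j\operatorname{span}\{s_j^\Lambda\lambda,s_j^\Lambda\mu\}$. Let $d_k$ be the largest dimension of this sum. The variety of $I_k$ has dimension at least $d_k$.

We have $d_1=2$. Also $d_{k+1}\ge\min(d_k+1,n)$, since the vectors $s^\Lambda\lambda$ span $\mathbb R^n$. Therefore $d_{n-1}=n$ and $d_{n-2}\ge n-1$. The first two assertions follow, because prime ideals of height one in a polynomial ring are principal.

Now let $n\ge4$, and suppose that no $n-1$ of the $m_i$ are equal. There are then four indices, relabeled $1,\dots,4$ in increasing order, among which no three $m_i$ are equal. Expand

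$$\det\big[\,1,\ m_i,\ s^{\lambda_i},\ m_is^{\lambda_i}\,\big]_{i=1}^4 .$$

The exponents $\lambda_3+\lambda_4$ and $\lambda_2+\lambda_4$ occur once each. Up to sign, their coefficients are $(m_1-m_2)(m_3-m_4)$ and $(m_1-m_3)(m_2-m_4)$. If both vanished, three $m_i$ would be equal. Thus $d_2=4$, so $d_{n-2}=n$ and $I_{n-2}=0$. □

The edge may lie in an algebraic hypersurface even when the poles are not commensurable. These cases are excluded by considering the parity of vanishing along that hypersurface, an idea familiar from the separation of semialgebraic sets (Acquistapace, Andradas, & Broglia, 1999).

**Theorem 2.** *Let $n\ge3$. If a function $p\not\equiv0$ is analytic on a connected neighborhood of $K$ and satisfies (5), then the poles are commensurable.*

**Proof.** Suppose they are not. Group the Taylor series of $p$ at $y=0$ by weight, as $p=\sum_\omega p_\omega$. Each $p_\omega$ is a polynomial, and

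$$p(r^\Lambda y)=\sum_\omega r^\omega p_\omega(y)$$

for small $r>0$. The sets $M_k$ are invariant under $r^\Lambda$ for $0<r\le1$. Hence a convergent series vanishes on $M_k$ near zero exactly when all its weighted parts belong to $I_k$.

By Lemma 2 and analytic continuation, $p$ vanishes on no nonempty open subset of $\mathcal F_-$. The same holds for $\mathcal F_+$, by the symmetry $y\mapsto\mathbf 1-y$. It follows from (5) that $p=0$ on $\Sigma$, and that $p$ takes both signs on $K$ near every point of $\Sigma$.

Thus $I_{n-2}=(G)$ for an irreducible polynomial $G$, which divides every $p_\omega$. Divisibility of convergent series as formal series implies divisibility as convergent series (Ruiz, 1993). Since $G(0)=0$, repeated division terminates. On a small box $N$ about zero we obtain

$$p=G^kp_1,\qquad p_1\not\equiv0\ \text{ on }\Sigma\cap N. \tag{6}$$

The exponent $k$ is odd, and $G$ takes both signs on $K$ near each point of $\Sigma\cap N$ where $p_1\ne0$. By Lemma 2, two cases remain.

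*Case 1: some $n-1$ poles are commensurable.* Let $y'$ denote the corresponding coordinates. On $\Sigma$ they are polynomials in $n-2$ parameters, namely a common power of the $s_j$. They therefore satisfy a nonzero polynomial relation. Since $G$ divides this relation, it depends only on $y'$.

The projection $K'$ of $K$ is the corresponding convex body of the $(n-1)$-state plant, and $\Sigma$ projects onto one of its faces. The partial derivatives of $G$ do not all belong to $(G)$. Hence there is a point of $\Sigma\cap N$ with $p_1\ne0$ and $\nabla G\ne0$.

In a small ball about its projection, $\{G=0\}$ is a smooth hypersurface. It coincides there with a piece of that face, and so misses $\operatorname{int}K'$. The intersection of the ball with $\operatorname{int}K'$ is convex. Thus $G$ does not take both signs on $K$ near the chosen point, a contradiction.

*Case 2: $n=3$, and no two poles are commensurable.* Since $I_1\ne0$, there is a nonzero $a\in\mathbb Z^3$ with $a^{\mathrm T}\lambda=0$. It is unique up to a rational factor. Put

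$$H=\{y:\ y_i>0,\ y^a=1\}.$$

The polynomial $G$ divides the binomial obtained by clearing denominators in $y^a-1$. Hence $G$ is weighted homogeneous, and its zeros with positive coordinates lie in $H$.

Monomials of equal weight agree on $H$, and $\Sigma\subset H$. By (6), some weighted part of $p_1$ is therefore nonzero at every point of $H$. Consequently,

$$\text{for each }y\in H,\quad p_1(r^\Lambda y)\ne0\ \text{ for all small }r>0. \tag{7}$$

Call a point of a face a *crossing* if $G$ takes both signs in each of its neighborhoods in that face. The zeros of $G$ are nowhere dense in the faces, since $I_2=0$. Hence a connected open part of a face on which $G$ takes both signs contains a crossing. Every crossing lies in $H$. At a crossing in $N$ we also have $p_1=0$, because $k$ is odd and $p$ does not change sign on the face.

The face $\mathcal F_-$ has no crossing. Otherwise its images under $r^\Lambda$, $0<r<1$, would be crossings, contrary to (7).

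Next consider

$$\mathcal F_+^\delta=\{\mathbf 1-s^\lambda+t^\lambda:\ 1-\delta<s<1,\ 0<t<\delta\}.$$

Suppose this set has a crossing for every small $\delta$. These crossings tend to zero within the semianalytic set $H\cap N\cap\{p_1=0\}$. This set has dimension at most one, since $H\cap N$ is a connected analytic surface on which $p_1\not\equiv0$. Near zero, such a set is a finite union of analytic half-arcs (Bierstone & Milman, 1988). Thus a sequence of the crossings lies on one analytic arc $\gamma$ with $\gamma(0)=0$.

For $i=1,2$, the function

$$\chi_i(y)=(1-y_3)^{1/\lambda_3}-(1-y_i)^{1/\lambda_i}$$

is analytic at zero. On $\mathcal F_+$, as $(s,t)\to(1,0)$, it satisfies $\chi_i=(1+o(1))\,t^{\lambda_i}/\lambda_i$. Hence $\lambda_1/\lambda_2$ is the ratio of the integer vanishing orders of $\chi_1\circ\gamma$ and $\chi_2\circ\gamma$. This contradicts the assumption of Case 2.

For small $\delta$, therefore, $G$ has a constant weak sign on each of $\mathcal F_-$ and $\mathcal F_+^\delta$. Both closures contain the arc $\mathbf 1-s^\lambda$, $1-\delta<s<1$. If $G$ vanished on this arc, then $\sum_ia_i\ln(1-s^{\lambda_i})$ would vanish on all of $(0,1)$. Its leading term as $s\to0$ rules this out. The two signs of $G$ must agree.

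Finally, choose $t^\lambda\in\Sigma\cap N$ with $t<\delta$ and $p_1(t^\lambda)\ne0$. Near this point, (6) gives $p$ the same weak sign on both faces. But $p$ is negative on a dense part of one face and positive on a dense part of the other. This contradiction completes the proof. □

### 4.3. A stabilizing relay

We return to the coordinates $x$. This subsection applies to arbitrary distinct positive poles.

Let $S>0$ solve $\Lambda S+S\Lambda-S\lambda\lambda^{\mathrm T}S+I=0$, and put $\ell(x)=\lambda^{\mathrm T}Sx$. Along trajectories,

$$\frac d{dt}x^{\mathrm T}Sx=-|x|^2+\ell^2-2\ell u. \tag{8}$$

Choose a sublevel ellipsoid $\mathcal O\subset\operatorname{int}K(2)$ of $x^{\mathrm T}Sx$ on which $|x|\le1$ and $|\ell|\le1/4$. Define

$$\Omega_r=\begin{cases}r\mathcal O,&0\le r\le1,\\(2-r)\mathcal O+(r-1)K(2),&1\le r\le2,\\K(r),&r\ge2.\end{cases}$$

These convex sets are strictly nested and vary continuously. Thus $\rho(x)=\min\{r:x\in\Omega_r\}$ is continuous on $\mathcal C$, and $\rho=T$ where $T\ge2$.

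Let $\mathcal R^\pm$ consist of the nonzero $x\in\mathcal C$ at which every outer normal $c$ to $\Omega_{\rho(x)}$ satisfies $\pm c^{\mathrm T}\lambda>0$. These sets are open, since limits of unit normals are normals. At every other nonzero point, convexity of the normal cone gives a normal with $c^{\mathrm T}\lambda=0$. On $\mathcal O$, we have $\mathcal R^\pm=\{\pm\ell>0\}$.

On $\{T\ge2\}$, we have $\mathcal R^\pm=\Gamma^\pm$. Indeed, if the optimal control has $n-1$ switchings, then for any normal $c$ these exhaust the zeros of $q_c$. If it has fewer, (F1) gives a normal for which $q_c$ vanishes exactly at zero and at the switching times. In both cases, this normal has $q_c(T(x))\ne0$.

Say that a trajectory *obeys* a set $C$ if, almost everywhere, $u=1$ while $x\in C$ and $u=-1$ while $-x\in C$.

**Lemma 3.** *The function $\rho$ decreases strictly along trajectories in $\mathcal C\setminus\{0\}$ that obey $\mathcal R^+$. Moreover, given $0<r_0<r_1<r_2$, there is a compact set $C\subset\mathcal R^+\cap\{r_0\le\rho\le r_2\}$ with the following property. Every trajectory that starts in $\Omega_{r_1}$, and obeys $C$ until it first leaves $\{r_0<\rho<r_2\}$, reaches $\Omega_{r_0}$ in finite time and before $\rho$ reaches $r_2$.*

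**Proof.** Fix $t$, and put $x=x(t)$ and $r=\rho(x)$. Choose a normal $c$ as above, with $c^{\mathrm T}\lambda=0$ if $x\notin\mathcal R^+\cup\mathcal R^-$. Near time $t$, the function $c^{\mathrm T}x(\cdot)$ is $C^1$. Its derivative at $t$ is $c^{\mathrm T}\Lambda x-|c^{\mathrm T}\lambda|$.

This number is negative by (8) when $r\le1$, and by (3) when $r\ge2$. For $1<r<2$, write $x=(2-r)x'+(r-1)x''$, where $c$ is normal to $\mathcal O$ at $x'$ and to $K(2)$ at $x''$. The contribution of $x'$ is negative by (8), and that of $x''$ is nonpositive by (3).

Hence $\rho(x(t'))>\rho(x(t))$ for all $t'<t$ sufficiently close to $t$. The maximum of $\rho$ on any compact time interval is therefore attained only at its left endpoint. This proves strict decrease.

Suppose the second assertion fails for each of the sets

$$C_k=\{x:\ r_0\le\rho(x)\le r_2,\ \operatorname{dist}(x,\mathbb R^n\setminus\mathcal R^+)\ge1/k\}.$$

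A limit of the offending trajectories obeys $\mathcal R^+$. It either goes from $\rho\le r_1$ to $\rho=r_2$, or stays in $\{r_0\le\rho\le r_2\}$ forever. The first case contradicts strict decrease. In the second, a limit of time shifts obeys $\mathcal R^+$ and has constant $\rho$, again a contradiction. □

For $0<|c|<1$, the constant trajectory $x=c\mathbf 1$, $u=c$ cannot obey $\mathcal R^+$. Thus $c\mathbf 1\in\mathcal R^+\cup\mathcal R^-$. By connectedness and symmetry, $\mathcal R^+\cap\mathbb R\mathbf 1$ is one of the two open segments from $0$ to $\pm\mathbf 1$. Let $\mathcal L$ be this segment together with its nonzero endpoint.

Fix a set $C_0$ given by Lemma 3 for $(r_0,r_1,r_2)=(1/4,4,5)$. We claim that there is an odd polynomial $p_0$, depending only on the plant, such that

$$p_0>0\ \text{ on }C_0\cup\mathcal L,\qquad |p_0-\ell|\le|x|^2/16\ \text{ on }\Omega_{1/2}. \tag{9}$$

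Take a continuous $\zeta_1\ge0$ that is positive on $(C_0\cup\mathcal L)\setminus\operatorname{int}\mathcal O$ and vanishes on $\Omega_{1/2}\cup(-C_0)\cup(-\mathcal L)$. Let $\zeta$ be a large multiple of $\zeta_1(x)-\zeta_1(-x)$. Then $(\ell+|x|^2\zeta)/|x|^2$ has a positive lower bound on $C_0\cup\mathcal L$. Approximate $\zeta$ uniformly on $K$ by an odd polynomial $\zeta_0$, and put $p_0=\ell+|x|^2\zeta_0$.

**Lemma 4.** *Let $p$ be locally Lipschitz and odd. Suppose that $p=a\sigma$ on $\Omega_{1/2}$, where $a>0$ is continuous and $|\sigma-\ell|\le|x|^2/8$. Suppose also that every trajectory from a compact set $\mathcal X$ that obeys $\{p>0\}$ reaches $\Omega_{1/4}$. Then $\varphi(\kappa p)$ is admissible on $\mathcal X$ for all large $\kappa$.*

**Proof.** On $\Omega_{1/2}$ we have $|\sigma|\le1/2$. For large $\kappa$, the input $u=\varphi(\kappa a\sigma)$ therefore satisfies $\sigma u\ge\sigma^2$. With $\varepsilon=|\sigma-\ell|$, the right side of (8) is at most

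$$-|x|^2+2\varepsilon^2+2\varepsilon\le-|x|^2/2.$$

Thus $\Omega_{1/2}$ is invariant, and solutions in it converge exponentially, with finite cost.

If some solution from $\mathcal X$ avoided $\Omega_{1/2}$ for arbitrarily large gains, a limit of these solutions would obey $\{p>0\}$. This limit would reach $\Omega_{1/4}\subset\operatorname{int}\Omega_{1/2}$, which is impossible. □

### 4.4. Polynomial barriers of bounded degree

Assume now that the poles are commensurable. After rescaling time, they are integers with greatest common divisor one.

Approximating the relay on larger and larger sets gives no bound on the degree. We will instead impose the correct input only on a few hypersurfaces. Their algebraic continuations must be kept out of the region that requires the opposite input. This is done by repeated squaring, a device related to Motzkin (1970) and to algebraic approximation of semialgebraic sets (Bröcker, 1992; Ferrarotti, Fortuna, & Wilson, 2015).

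Below, *bounded* complexity, degree or list size means bounded in terms of $\lambda$ and the given complexity $D$. Two standard facts are used (Bochnak, Coste, & Roy, 1998). First-order formulas of bounded size define sets of bounded complexity. An open semialgebraic set of bounded complexity can be written as

$$\{\min_l\max_mG_{lm}>0\} \tag{10}$$

with a bounded number of polynomials of bounded degree. The latter is the finiteness theorem. Its uniform form follows by first-order compactness, since the theorem holds over every real closed field.

**Lemma 5.** *Let $A_0,A_1\subset E\subset\Gamma\subset(-1,1)^n$ be semialgebraic of complexity at most $D$, with $A_0,A_1,E$ compact and $\Gamma$ open. Suppose that $u\equiv1$ cannot steer a point of $A_1$ to $A_0$ in any time $t\ge0$. For each compact $\mathcal K\subset(-1,1)^n$, there is a polynomial $P$, of degree bounded in terms of $\lambda$ and $D$ only, such that:*

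1. *all zeros of $P$ in $\mathcal K$ lie in $\Gamma$;*
2. *a trajectory in $E$ cannot pass from $A_1$ to $A_0$ if $u=1$ almost everywhere while it is in a neighborhood of $E\cap\{P=0\}$.*

**Proof.** We may assume that $A_0$ and $A_1$ are nonempty. Put $\xi=\mathbf 1-x$, so that $\dot\xi=\Lambda\xi$ when $u=1$. Choose a unimodular integer matrix taking $\lambda$ to $(0,\dots,0,1)^{\mathrm T}$, and use its rows as exponents of Laurent monomials in $\xi$. This gives coordinates $(z,w)$ on the positive orthant, with monomial inverse, in which $u=1$ yields

$$\dot z=0,\qquad \dot w=w>0.$$

By hypothesis, $A_0$ lies strictly below $A_1$ on every vertical line.

*Step 1: a monotone separating function.* Define

$$h(z)=\eta+\max_{(z',w')\in A_0}\big(w'-b|z-z'|\big).$$

By compactness, for large $b$ and small $\eta>0$,

$$A_0\subset\{w\le h(z)-\eta\},\qquad A_1\subset\{w\ge h(z)+\eta\}.$$

The function $h$ is continuous, and its graph has bounded complexity. For each $z$, some polynomial in the description of the graph is nonconstant in $w$ and vanishes at $h(z)$. Let $F_j$ range over these polynomials, their $w$-derivatives and their negatives. This is a bounded list. For each $z$, some $F_j(z,\cdot)$ has a root at $h(z)$ with positive derivative.

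Let $U_j$ consist of the $z$ for which $F_j(z,\cdot)$ has a real root $h_j(z)$ with positive derivative, satisfying $|h_j(z)-h(z)|<\eta$ and strictly closer to $h(z)$ than every other complex root. By Rouché's theorem, $U_j$ is open and $h_j$ is continuous. The sets $U_j$ cover the $z$-space and have bounded complexity. Write $U_j=\{g_j>0\}$ as in (10).

Let $E'$ be the projection of $E$. Choose $\gamma>0$ with $\max_jg_j\ge2\gamma$ on $E'$, and put $\omega_j=\max(g_j-\gamma,0)$. By compactness, there are $\eta',\tau>0$ such that, whenever $z\in E'$ and $g_j(z)\ge\gamma$:

- the interval $[h_j-\eta',h_j+\eta']$ lies in $(h-\eta,h+\eta)$;
- $\partial_wF_j>0$ on this interval, and $|F_j|\ge\tau$ at its endpoints.

On this interval, let $\tilde F_j$ be $F_j$ clipped to $[-\tau,\tau]$. Extend it by $-\tau$ below the interval and by $\tau$ above it. On $E'\times\mathbb R$, define

$$B(z,w)=\sum_j\omega_j(z)\tilde F_j(z,w)+\tau'w,$$

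omitting terms with $\omega_j=0$. For small $\tau'>0$, the function $B$ is continuous, negative on $A_0$ and positive on $A_1$. It increases in $w$ with slope at least $\tau'$. At every point, it agrees with a member of a bounded list $\mathcal B$ of polynomials of bounded degree.

*Step 2: confinement of the zeros.* In the coordinates $(z,w)$, write $\Gamma$ as in (10), with $1\le l\le L$. Scale the polynomials so that $\bar G_l=\max_mG_{lm}\ge2$ on $E$. For $0<\delta\le1$, define on $E$

$$r_L=0,\qquad r_{l-1}=\sqrt{\bar G_l-1+\delta r_l}.$$

The radicands are at least one. Hence these functions are uniformly bounded and uniformly Lipschitz as $\delta\to0$. For small $\delta$, the function $\tilde B=B-\delta r_0$ is negative on $A_0$, positive on $A_1$, and strictly increasing in $w$ on $E$.

For each $F\in\mathcal B$ and each choice $(m_1,\dots,m_L)$, form the polynomials

$$R_0=F/\delta,\qquad R_l=\big(R_{l-1}^2-G_{lm_l}+1\big)/\delta.$$

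Let $P$ be the product of all the resulting $R_L$. Its degree is bounded. Multiplication by a monomial in $\xi$ makes it a polynomial in $x$ without changing its zeros in the cube.

Suppose $R_L=0$ at a point of $\mathcal K$. The identities

$$R_{l-1}^2=G_{lm_l}-1+\delta R_l$$

show by descending induction that all $|R_l|$ are at most a constant $c$ independent of the point and of $\delta$. They then give $G_{lm_l}\ge1-\delta c>0$ for small $\delta$. This proves assertion 1.

If $\tilde B=0$ at a point of $E$, choose $F=B$ and $G_{lm_l}=\bar G_l$ there. Then $R_l=r_l$ for every $l$, so $P=0$. A trajectory in $E$ from $A_1$ to $A_0$ would have a first time at which $\tilde B=0$. Near that time $u=1$, so $\tilde B$ is strictly increasing. It would have been negative just before, a contradiction. This proves assertion 2. □

### 4.5. Construction of the actor

**Theorem 3.** *Let $n\ge3$ and suppose the poles are commensurable. There is $d$, depending only on $\lambda$, such that every compact $\mathcal X\subset\mathcal C$ admits an odd polynomial $p$ of degree at most $d$ for which $\varphi(\kappa p)$ is admissible on $\mathcal X$ for all large $\kappa$.*

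**Proof.** Choose $T_0\ge5$ with $\mathcal X\subset K(T_0)$, and put $\mathcal K=K(T_0+2)$. Let $C_1\subset\Gamma^+$ be given by Lemma 3 for $(r_0,r_1,r_2)=(3,T_0+1,T_0+2)$. Choose $\eta>0$ with $\psi>2\eta$ on $C_1$. Define

$$\Gamma=\Gamma^+\cap\{T>2\},\qquad E=\Gamma^+\cap\{3\le T\le T_0+2,\ \psi\ge\eta\}.$$

The set $\Gamma$ is open and $E$ is compact. Since the poles are integers, (4) shows that their complexity is bounded independently of $T_0$ and $\eta$.

*Step 1: excluding trajectories that remain in $E$.* By (9), choose $\epsilon>0$ such that $p_0>\epsilon$ on $E\cap\mathbb R\mathbf 1$. Consider trajectories that remain in $E$ forever and have $u=1$ while $p_0>\epsilon$. We claim that, for some $\gamma>0$, none satisfies $x_1-x_2\le\gamma$ for all time, and none satisfies $x_1-x_2\ge-\gamma$ for all time.

Otherwise, letting $\gamma\to0$ gives such a trajectory with $x_1-x_2$ of one weak sign. Since

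$$\frac d{dt}\Big(\frac{x_1}{\lambda_1}-\frac{x_2}{\lambda_2}\Big)=x_1-x_2,$$

this Lipschitz function is integrable and tends to zero. A limit of time shifts has $x_1\equiv x_2$. Equation (1) then gives $u=x_1$, a constant, and boundedness forces $x\equiv u\mathbf 1$. At this point $p_0>\epsilon$, so $u=1$. This contradicts $E\subset(-1,1)^n$ and proves the claim.

*Step 2: three barriers.* Apply Lemma 5 to the following pairs.

| Barrier | $A_1$ | $A_0$ |
|---|---|---|
| (a) | $E\cap\{\psi=\eta\}$ | $E\cap\{\psi\ge2\eta\}$ |
| (b) | $E\cap\{T\le T_0\}$ | $E\cap\{T\ge T_0+1\}$ |
| (c) | $E\cap\{x_1-x_2\ge\gamma\}$ | $E\cap\{x_1-x_2\le-\gamma\}$ |

All these sets have bounded complexity. If $u\equiv1$ leads from one point of $\Gamma^+$ to another, (F3) shows that it only shortens the first arc of the optimal control. Neither $T$ nor $\psi$ increases, which verifies the hypothesis for (a) and (b). For (c), the ratio $(1-x_2)/(1-x_1)$ increases under $u\equiv1$.

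Let $P$ be the product of the three polynomials, and put $P_\pm(x)=P(\pm x)$. Define

$$p=p_0P_+^2P_-^2+\delta|x|^2\big(P_-^2-P_+^2\big). \tag{11}$$

This polynomial is odd, and its degree is bounded independently of $\mathcal X$. The zeros of $P_\pm$ in $\mathcal K$ lie in $\pm\Gamma$. Thus $P_-$ has no zero on $\mathcal K\cap\mathcal R^+$, and neither $P_+$ nor $P_-$ has a zero on $\Omega_{1/2}$. Rewriting (11) as

$$p=P_+^2\big(p_0P_-^2-\delta|x|^2\big)+\delta|x|^2P_-^2$$

shows that, for small $\delta>0$,

$$p>0\quad\text{on}\quad C_0\ \cup\ \big(E\cap\{p_0\ge\epsilon\}\big)\ \cup\ \big(\mathcal K\cap\{P=0\}\big). \tag{12}$$

By (9), for small $\delta$ the local hypothesis of Lemma 4 also holds, with $a=P_+^2P_-^2$.

*Step 3: convergence.* Take a trajectory from $K(T_0)$ that obeys $\{p>0\}$. By (12), it respects the three barriers in $E$ and, by symmetry, their reflections in $-E$. We first show that it reaches $K(3)$, assuming that it starts with $T>3$.

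As long as $\psi\ge\eta$ and $T\ge3$, it stays in one of $E$ and $-E$, say $E$, with $T<T_0+1$ by barrier (b). It cannot stay there forever. Otherwise Step 1, applied also to a tail of the trajectory, would give a time with $x_1-x_2>\gamma$ and a later time with $x_1-x_2<-\gamma$. Barrier (c) forbids this. Hence the trajectory reaches either $K(3)$ or a point with $\psi\le\eta$ and $T\le T_0+1$.

In the latter case, barrier (a) keeps $\psi<2\eta$ for as long as $3\le T\le T_0+2$. The trajectory avoids $C_1$ and $-C_1$, and therefore obeys $C_1$ vacuously. By Lemma 3, it reaches $K(3)$.

Finally, the trajectory obeys $C_0$ by (12). A second application of Lemma 3 brings it from $K(3)\subset\Omega_4$ to $\Omega_{1/4}$. Lemma 4 completes the proof. □

Lemma 1 and Theorems 2 and 3 together prove Theorem 1.

**Remark 1.** Analyticity cannot be replaced by smoothness in Theorem 1. For any distinct positive poles, choose an odd $C^\infty$ function that is positive on $\mathcal R^+$ and equals $\ell$ on $\Omega_{1/2}$. By Lemmas 3 and 4, this single function is an exhaustive basis. □

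**Remark 2.** Theorem 1 remains valid when a Hurwitz subsystem $\dot x_s=A_sx_s+b_su$ is appended, with $K$ and $\mathcal C$ replaced by their products with the $x_s$-space. For sufficiency, use a policy independent of $x_s$. For necessity, the proof of Lemma 1 gives (5) for every $x_s$, and Theorem 2 applies to any slice on which $p$ is not identically zero. □

## 5. Consequences and examples

Although commensurable configurations are dense, the degree needed for them is unbounded.

**Corollary 1.** *Fix $n\ge3$ and $d$. Up to a common factor, only finitely many $0<\lambda_1<\dots<\lambda_n$ make the monomials of degrees $1,\dots,d$ exhaustive. For each such configuration, two distinct monomials of degree at most $d$ have the same weight.*

**Proof.** Normalize $\lambda_1=1$. The set of $\lambda$ admitting a nonzero polynomial of degree at most $d$ that satisfies (5) is definable in the real field with exponentiation. Every definable subset of the line in this structure is a finite union of points and intervals (Wilkie, 1996). By Theorem 2, the set lies in $\mathbb Q^n$. Its coordinate projections, and hence the set itself, are finite.

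A polynomial satisfying (5) vanishes on $\overline\Sigma\supset M_1$ in the coordinates $y$. Thus $\sum_\alpha c_\alpha s^{\alpha^{\mathrm T}\lambda}\equiv0$ with coefficients not all zero, and two weights coincide. □

For almost all poles, training the hidden layers of a piecewise polynomial network does not help either.

**Corollary 2.** *Let $n\ge3$, and let the poles be linearly independent over $\mathbb Q$. For every fixed feedforward architecture with continuous piecewise polynomial activations, each having finitely many pieces, there is a compact $\mathcal X\subset\mathcal C$ on which no choice of weights and biases makes the saturated output admissible.*

**Proof.** Otherwise, choose outputs $\nu_k$ as in Lemma 1. The sets $\{\nu_k>0\}$ have bounded complexity, so their boundaries lie in the zero sets of nonzero polynomials of bounded degree. By Lemma 1, these boundaries meet every ball about a point of $\Sigma$ for large $k$. A limit of the normalized polynomials is nonzero and vanishes on $\Sigma$. As in Corollary 1, this gives an integer relation among the poles. □

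**Example 1.** For poles $(1,5,25)$, all monomials of degree at most four have different weights, by uniqueness of base-five expansions. Hence no basis of quartic polynomials is exhaustive. By Theorem 3, some higher degree suffices for all compact subsets of $\mathcal C$ at once. □

**Example 2.** For poles $(1,\sqrt2,2)$, the edge lies in the quadric $y_3=y_1^2$. For poles $(1,\sqrt2,1+\sqrt2)$, it lies in $y_3=y_1y_2$. These are Cases 1 and 2 in the proof of Theorem 2. For either plant and any finite basis analytic near $K$, there is $t$ such that no actor is admissible on $K(t)$. Step 2 of the algorithm of Luo et al. (2015) cannot then be carried out on $K(t)$, although admissible policies exist there. This does not conflict with convergence statements that allow the basis to grow after $\mathcal X$ is fixed. □

## 6. Conclusions

For controllable single-input linear plants with at least three poles, all distinct, real and unstable, a fixed analytic actor basis can provide admissible policies on all compact subsets of the null controllable region exactly when the poles are commensurable. In that case polynomials suffice. Otherwise the basis must depend on the operating set, whatever data or learning rule is used. The positive result is an existence theorem: it uses the model and high gain, and the degree has not been optimized. Complex or repeated unstable poles and multiple inputs are not covered.

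## References

Abu-Khalaf, M., & Lewis, F. L. (2005). Nearly optimal control laws for nonlinear systems with saturating actuators using a neural network HJB approach. *Automatica*, *41*(5), 779–791.

Acquistapace, F., Andradas, C., & Broglia, F. (1999). Separation of semialgebraic sets. *Journal of the American Mathematical Society*, *12*(3), 703–728.

Bierstone, E., & Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, *67*, 5–42.

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry*. Berlin: Springer.

Bröcker, L. (1992). Families of semialgebraic sets and limits. In *Real algebraic geometry*, Lecture Notes in Mathematics 1524 (pp. 145–162). Berlin: Springer.

Ferrarotti, M., Fortuna, E., & Wilson, L. (2015). Local algebraic approximation of semianalytic sets. *Proceedings of the American Mathematical Society*, *143*(1), 13–23.

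Hu, T., & Lin, Z. (2002). On semiglobal stabilizability of antistable systems by saturated linear feedback. *IEEE Transactions on Automatic Control*, *47*(7), 1193–1198.

Hu, T., Lin, Z., & Qiu, L. (2001). Stabilization of exponentially unstable linear systems with saturating actuators. *IEEE Transactions on Automatic Control*, *46*(6), 973–979.

Hu, T., Lin, Z., & Qiu, L. (2002). An explicit description of null controllable regions of linear systems with saturating actuators. *Systems & Control Letters*, *47*(1), 65–78.

Hu, T., Lin, Z., & Shamash, Y. (2001). Semi-global stabilization with guaranteed regional performance of linear systems subject to actuator saturation. *Systems & Control Letters*, *43*(3), 203–210.

Lee, E. B., & Markus, L. (1967). *Foundations of optimal control theory*. New York: Wiley.

Lin, Z., & Saberi, A. (1993). Semi-global exponential stabilization of linear systems subject to "input saturation" via linear feedbacks. *Systems & Control Letters*, *21*(3), 225–239.

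Luo, B., Wu, H.-N., Huang, T., & Liu, D. (2015). Reinforcement learning solution for HJB equation arising in constrained optimal control problem. *Neural Networks*, *71*, 150–158.

Motzkin, T. S. (1970). The real solution set of a system of algebraic inequalities is the projection of a hypersurface in one more dimension. In *Inequalities II* (pp. 251–254). New York: Academic Press.

Patil, D. U., & Chakraborty, D. (2014). Computation of time optimal feedback control using Groebner basis. *IEEE Transactions on Automatic Control*, *59*(8), 2271–2276.

Ruiz, J. M. (1993). *The basic theory of power series*. Braunschweig: Vieweg.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, *9*(4), 1051–1094.
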